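\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Sharp Limits of Confidence Intervals for the Disparate Impact of a Learning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Besse, del Barrio, Gordaliza and Loubes gave root-$n$ confidence intervals for the fairness indexes of a fixed classifier. We determine how far these intervals extend to the algorithm that trained the classifier. Under a margin condition with exponent one, the disparate impact of every algorithm with $n$ training points and excess risk $\eps$ has worst-case fluctuations of order at least $\eps^{-1/4}n^{-1/2}$. We construct an algorithm that attains this order, with no factor for the complexity of the model and without using the protected attribute. As a result, the delta-method interval from $m$ test points can be valid for such an algorithm if and only if $m=o(n\sqrt{\eps})$. Matching bounds hold for every margin exponent in $(0,2)$.
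\end{abstract}

{\bf keywords:} Confidence Intervals, Fair Learning, Stability, Lower Bounds

\section{Introduction}

Trained classifiers take part in decisions on credit, hiring and parole, and they are audited through ratios such as the disparate impact. Besse, del Barrio, Gordaliza and Loubes \cite{BBGL} argued that such a ratio should come with a confidence interval, and obtained one for five indexes by the delta method. Their theorems treat the classifier as fixed. Their data analysis, like many audits, draws conclusions about \emph{algorithms}, for example that logit models and random forests reinforce the bias of the Adult data. A statement about an algorithm must also account for the randomness of the training sample, and fairness indexes can move appreciably from one data split to the next \cite{Friedler}. One may hope that a well designed algorithm would make this variation negligible.

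The distinction between evaluating a classifier and evaluating an algorithm is classical \cite{Dietterich,NB}. Luo and Barber \cite{LB} proved that the second task is hard when the algorithm is an arbitrary black box. Their result does not exclude an algorithm that is both accurate and easy to evaluate. On the constructive side, Huang and Vishnoi \cite{HV} stabilise fair classifiers by a kernel penalty, with guarantees for a convex loss. For the classification error, the general tools are bagging \cite{SBW}, stable prediction \cite{DF} and pointwise replicability \cite{HIY,Zhang}. In the resulting sample bounds the cost of stability is multiplied by the complexity of the class, and for the replication of individual decisions this product is necessary \cite{HIY}. We know of no earlier lower bound on the variability of a fairness index that holds for every algorithm of a given accuracy.

In this paper we find the exact order of the trade-off between the excess risk of an algorithm and the variability of its disparate impact. The lower bound holds near every regular population, even if the auditor knows the algorithm completely. The upper bound shows that, for group-level indexes, the complexity factor can be removed altogether. Together they give the exact range of test sizes in which the intervals of \cite{BBGL} can be read as statements about an accurate algorithm. A split into fixed proportions lies outside that range.

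Several ingredients come from elsewhere. The lower bound is a bias--variance argument in the spirit of \cite{DSH}, and it uses Pratt's identity \cite{Pratt}. The barrier at probability $1/2$, and the rounding that attains it, follow the coin problem in the theory of replicability \cite{ILPS,CMY}. The algorithm uses random weights, as the Bayesian bootstrap does \cite{Rubin}. Its analysis uses the Efron--Stein inequality \cite{ES} and a second-moment computation of the kind found in \cite{FV}.

\section{Quantifying the fairness of a learning algorithm}

A population is a law $P$ of $(X,S,Y)\in\R^d\times\{0,1\}^2$. Here $Y$ is the label and $S$ the protected attribute, which may or may not be a coordinate of $X$. A classifier is a measurable map $g:\R^d\to[0,1]$. It issues the decision $\hat Y=1$ with probability $g(X)$, using an independent coin. Its \emph{table} consists of the eight probabilities of the values of $(\hat Y,S,Y)$. The five indexes of \cite{BBGL} are, with $j=0,1$,
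\begin{gather*}
DI=\frac{P(\hat Y=1\mid S=0)}{P(\hat Y=1\mid S=1)},\\
CA_j=\frac{P(\hat Y=j\mid Y=j,S=0)}{P(\hat Y=j\mid Y=j,S=1)},\qquad
CU_j=\frac{P(Y=j\mid \hat Y=j,S=0)}{P(Y=j\mid \hat Y=j,S=1)}.
\end{gather*}
We write $R(g,P)$ for any of them, and set it to $0$ when it is undefined. Let $T_m$ be the index of the empirical table of a test sample of size $m$, and let $\hat\sigma^2$ be its plug-in delta-method variance.\footnote{We define $CA_j$ and $CU_j$ as the ratios to which the proofs in \cite{BBGL} apply. In the covariance matrices printed there for these indexes, the entries $(2,1)$ and $(4,1)$ should read $-p_0p_1$ and $-p_0r_1$.} For a fixed $\alpha\in(0,1)$, the interval of \cite{BBGL} is
\[
\cC_m=\big[\,T_m\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt m\,\big].
\]
We need three further notions.

\begin{itemize}
\item \emph{Accuracy.} Put $f(x)=2P(Y=1\mid X=x)-1$. The Bayes rule is $g^*=\mathbf 1\{f>0\}$, and the excess classification risk of $g$ is $\cE_P(g)=\int|f|\,|g-g^*|\,dP_X$. The margin condition \cite{MT,AT} with exponent $\gamma\ge0$ is
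\begin{equation}\label{margin}
P(|f(X)|\le t)\le Mt^\gamma\qquad\text{for all }t>0.
\end{equation}
It holds with $\gamma=1$ when $f(X)$ has a bounded density, and it is empty for $\gamma=0$, $M=1$. Writing $\|\cdot\|$ for the norm of $L^1(P_X)$, it gives
\begin{equation}\label{compare}
\|g-g^*\|\le M\lambda^\gamma+\cE_P(g)/\lambda\qquad\text{for all }\lambda>0.
\end{equation}
Let $\cP=\cP(\gamma,M,b)$ be the set of populations that satisfy \eqref{margin} and for which every entry of the table of $g^*$ is at least $b>0$.

\item \emph{Algorithms.} An algorithm maps $n$ independent observations, and possibly a random seed, to a classifier $\hat g$. Test samples are independent of $\hat g$. Put $\bar g_P(x)=\E_P\,\hat g(x)$. The \emph{index of the algorithm} is $R(\bar g_P,P)$. It is given by the formulas above, with probabilities taken over the training as well. The excess risk of the algorithm is $\E_P\,\cE_P(\hat g)$.

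\item \emph{Regular populations.} Let $\gamma>0$ and $\omega(u)=\operatorname{sgn}(u)|u|^{1/\gamma}$. Given a population $P_0$ with function $f_0$, define the score $V=V(X)$ by $f_0(X)=\omega(V)$. Let
\[
D(\theta)=\frac{P_0(V>\theta\mid S=0)}{P_0(V>\theta\mid S=1)}
\]
be the disparate impact of the rule with threshold $\theta$. We call $P_0$ \emph{regular} if:
\begin{enumerate}
\item the table of its Bayes rule has positive entries;
\item in each group $V$ has a continuous density near $0$, and $D'(0)\ne0$;
\item $P_0(Y=1\mid X,S)$ is bounded away from $0$ and $1$ when $V$ is near $0$.
\end{enumerate}
\end{itemize}

The lower bounds use only recalibrations of the score of one regular population. Fix a small $r>0$. Let $\cK$ be the set of $C^\infty$ functions $k$ that vanish outside $[-r,r]$ and satisfy $\sup|k'|<1/2$. Put $u_k(v)=v-k(v)$ and $f_k=\omega(u_k(V))$. Define $P_k$ by keeping the law of $(X,S)$ and setting
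\[
P_k(Y=1\mid X,S)=P_0(Y=1\mid X,S)+\tfrac12(f_k-f_0)(X).
\]
We write $\cN=\{P_k:k\in\cK\}$. The Bayes rule of $P_k$ is $\mathbf 1\{V>\theta_k\}$, where $\theta_k$ is the zero of $u_k$. Since $|\theta_k|=|k(\theta_k)|\le(r-|\theta_k|)/2$, we have $|\theta_k|\le r/3$.

Note that $|f_k-f_0|\le2r^{1/\gamma}$ and $|u_k(v)|\ge|v-\theta_k|/2$. We may therefore take $r$ so small that the following hold. On $[-r,r]$, the density of $V$ is bounded and $|D'|\ge c_0>0$. On $\{|V|\le r\}$, the probability $P_k(Y=1\mid X,S)$ is bounded away from $0$ and $1$, uniformly in $k$. Finally, $\cN\subset\cP(\gamma,M,b)$ for some $M$ and $b$.

\section{Variability of the indexes and confidence intervals}

The bounds are expressed in terms of
\[
\kappa=\frac{2-\gamma}{1+\gamma},\qquad \delta_N=\frac1{\sqrt{N\eps^{\kappa}}}.
\]
For $\gamma=1$ this is $\delta_N=\eps^{-1/4}N^{-1/2}$. All proofs are in the Appendix.

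\begin{theo}[Lower bound for every accurate algorithm]\label{th:lower}
Let $0<\gamma<2$ and let $P_0$ be regular. There are $c,\eps_0>0$, depending only on $(P_0,\gamma,r)$, with the following property. Let $n^{-(1+\gamma)/(2+\gamma)}\le\eps\le\eps_0$, and take any algorithm whose excess risk is at most $\eps$ on $\cN$.
\begin{enumerate}
\item[(a)] For every $\zeta\in(0,1/2)$ there is $P\in\cN$ such that
\[
\sup_{y\in\R}P\big(|DI(\hat g,P)-y|\le c\,\zeta\,\delta_n\big)\le\tfrac12+\zeta.
\]
\item[(b)] Every interval $\cC$ computed from $N\ge n$ observations, possibly with randomisation, satisfies
\[
\inf_{P\in\cN}P\big(DI(\bar g_P,P)\in\cC\big)^2\le e\,\sup_{P\in\cN}\E_P\min\Big\{1,\frac{|\cC|}{c\,\delta_N}\Big\}.
\]
\end{enumerate}
\end{theo}

By (a) with $\zeta=1/4$, the standard deviation of $DI(\hat g,P)$ is at least $c\delta_n/8$ at some $P\in\cN$. By (b), an interval of level $1-\alpha$ has worst-case expected length at least $c(1-\alpha)^2\delta_N/e$. This includes intervals obtained by retraining, cross-validation or the bootstrap. Both the algorithm and the interval may depend on $P_0$.

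We now construct an algorithm that attains these bounds. Fix $n\ge2$, $\lambda\in(0,1]$ and a finite set $\cG$ of $\{0,1\}$-valued classifiers. For a probability vector $\rho$ on $\cG$, write $g_\rho=\sum_g\rho_g\,g$. With $\tau=e^{-1/\lambda}$, define on $[0,1]$ the smoothed negative entropy
\[
h(q)=(q+\tau)\log(q+\tau)+(1-q+\tau)\log(1-q+\tau)-\tau\log\tau-(1+\tau)\log(1+\tau).
\]
\begin{enumerate}
\item Split the indices into $I_1=\{1,\dots,\lceil n/2\rceil\}$ and its complement $I_2$. Put $\ell_i=1-2Y_i$ on $I_1$ and $\ell_i=0$ on $I_2$. Draw weights $W_i=3U_i^2$, with $U_i$ independent and uniform on $[0,1]$.
\item Let $\hat\rho$ minimise the strictly convex function
\begin{equation}\label{objective}
F(\rho)=\sum_{i=1}^nW_i\big\{\ell_i\,g_\rho(X_i)+\lambda h(g_\rho(X_i))\big\}+\sum_{g\in\cG}\rho_g\log\rho_g,
\end{equation}
and let $q_i=g_{\hat\rho}(X_i)$ be the fitted values.
\item For $i\in I_2$, let $q_i(x,u)$ be the value of $q_i$ when $(X_i,U_i)$ is replaced by $(x,u)$ and the fit is redone. Output
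\begin{equation}\label{output}
\hat g(x)=\frac1{|I_2|}\sum_{i\in I_2}\int_0^1 3u^2\,q_i(x,u)\,du.
\end{equation}
\end{enumerate}
The penalty $h$ controls the sensitivity of the fitted values to the weights. The law of the weights turns this into a variance bound. The last step treats a new individual as an unlabelled training point, which carries the bound from the sample to the population without any union bound over $\cG$.

\begin{theo}[An optimal algorithm]\label{th:upper}
Let $\gamma\ge0$ and let $P$ satisfy \eqref{margin}. The algorithm \eqref{output} satisfies
\begin{equation}\label{risk}
\E\,\cE_P(\hat g)\le C_{\gamma,M}\Big\{\min_{g\in\cG}\cE_P(g)+\lambda^{1+\gamma}+\frac{\log|\cG|}{n\lambda}\Big\}.
\end{equation}
For every measurable $w:\R^d\to[-1,1]$, it also satisfies
\begin{equation}\label{variance}
\operatorname{Var}\Big(\int w\,\hat g\,dP_X\Big)\le 2880\,\frac{\E\|\hat g-g^*\|+e^{-1/\lambda}}{n\lambda^2}.
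\end{equation}
In particular, let $\cQ\subset\cP$ be a model for which some $\cG$ satisfies
\begin{equation}\label{net}
\sup_{P\in\cQ}\min_{g\in\cG}\cE_P(g)\le L\eps,\qquad \log|\cG|\le L\,n\,\eps^{(2+\gamma)/(1+\gamma)}.
\end{equation}
Take $\lambda=\eps^{1/(1+\gamma)}$. There are $C,\eps_1>0$, depending only on $(\gamma,M,b,L)$, such that for $\eps\le\eps_1$, every $P\in\cQ$ and each of the five indexes,
\begin{equation}\label{both}
\E\,\cE_P(\hat g)\le C\eps,\qquad
\E\min\big\{1,\,|R(\hat g,P)-R(\bar g_P,P)|^2\big\}\le C\delta_n^2 .
\end{equation}
\end{theo}

Condition \eqref{net} is the usual one under which empirical risk minimisation over $\cG$ has excess risk $O(\eps)$. The optimal variability thus costs only a constant factor in the risk bound. The usual $U$-statistic bound for a bagged empirical risk minimiser would give $\delta_n^2\log|\cG|$ in \eqref{both}.

If $\gamma=0$ and $\cG$ contains the Bayes rule, the theorem gives excess risk $\eps$, and standard deviation at most $\nu$ for each entry of the table, from $O\big((\log|\cG|+\nu^{-2})/\eps^2\big)$ observations. The two costs add, whereas for individual decisions they multiply \cite{HIY}. The algorithm reads only the pairs $(X_i,Y_i)$, so the protected attribute need not be known at training time.

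The two theorems determine the scope of the interval $\cC_m$.

\begin{theo}[Exact range of validity of the delta-method interval]\label{th:range}
Let $0<\gamma<2$, let $P_0$ be regular and let $\cN\subset\cQ\subset\cP$. Let $\eps=\eps_n\to0$ satisfy $\eps\ge n^{-(1+\gamma)/(2+\gamma)}$, and suppose that \eqref{net} holds for some $\cG=\cG_n$ and a fixed $L$. Call a sequence of algorithms \emph{accurate} if its excess risk is $O(\eps)$ uniformly on $\cQ$. For test sizes $m=m_n\to\infty$, the following are equivalent.
\begin{enumerate}
\item[(i)] $m=o(n\eps^\kappa)$.
\item[(ii)] For some accurate sequence and all five indexes, $P(R(\bar g_P,P)\in\cC_m)\to1-\alpha$ uniformly on $\cQ$.
\item[(iii)] For some accurate sequence and some non-random targets $y_n(P)$, the interval for $DI$ satisfies
$\liminf_n\inf_{P\in\cQ}P(y_n(P)\in\cC_m)\ge1-\alpha$.
\end{enumerate}
If $m/(n\eps^\kappa)\to\infty$, then for every accurate sequence and all non-random targets, the interval for $DI$ satisfies
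\[
\inf_{P\in\cN}P\big(DI(\bar g_P,P)\in\cC_m\big)\to0,\qquad
\limsup_n\inf_{P\in\cN}P\big(y_n(P)\in\cC_m\big)\le\frac{1-\alpha}2 .
\]
\end{theo}

When $m$ is proportional to $n$, the interval has to be widened. For the algorithm \eqref{output}, Markov's inequality and \eqref{both} show that $[T_m\pm K\delta_n]$ has asymptotic level at least $1-\alpha$ when $K$ is a large constant. By Theorem~\ref{th:lower}(b), no accurate algorithm admits a valid interval of smaller order.

The unfavourable population in these results depends on $n$. The failure also occurs at fixed populations, and it requires no rate of convergence.

\begin{theo}[Failure at a fixed population]\label{th:fixed}
Let $0<\gamma<2$ and let $P_0$ be regular. Take a sequence of algorithms whose excess risk tends to $0$ at each $P\in\cN$, and suppose $\liminf m/n>0$. Then for all $k$ in a dense $G_\delta$ subset of $\cK$, in the $C^\infty$ topology,
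\[
\liminf_{n\to\infty}P_k\big(DI(\bar g_{P_k},P_k)\in\cC_m\big)=0 .
\]
The same holds if $\cC_m$ is widened by any constant factor.
\end{theo}

\section{Using the bounds on some examples}

We take $\gamma=1$ throughout this section.

\medskip
We first consider a logit population. Let both groups have positive probability, and let $X$ given $S=s$ be $N(\mu_s,\Sigma)$ with $\Sigma$ positive definite. Let the log-odds of $Y=1$ given $(X,S)$ be $\beta_0+\beta^\top X$, with $\beta^\top\mu_0\ne\beta^\top\mu_1$. The Gaussian hazard rate is strictly increasing, so $D'(0)\ne0$ and the population is regular. The members of $\cN$ have the same linear index and a smooth increasing link. By Theorem~\ref{th:fixed}, consistency for these links alone makes $\cC_m$ fail under a proportional split.

For $|\theta|\le r$, the rule $\mathbf 1\{V>\theta\}$ has excess risk $O((\theta-\theta_k)^2)$ under $P_k$. A grid of thresholds with spacing $\sqrt\eps$ therefore satisfies \eqref{net} for $\cQ=\cN$ whenever $\eps\ge\eps':=(\log n/n)^{2/3}$. For instance, at $\eps=n^{-1/2}$ the smallest possible fluctuation is of order $n^{-3/8}$, and $\cC_m$ can be valid exactly when $m=o(n^{3/4})$.

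\medskip
The second example shows that the constant $(1-\alpha)/2$ in Theorem~\ref{th:range} cannot be lowered. Keep the model $\cQ=\cN$ above, and let $\eps\to0$ with $\eps/\eps'\to\infty$. Run the algorithm \eqref{output} at accuracy $\eps'$. Choose $\hat\theta\in[-r/3,r/3]$ so that $P_0(V>\hat\theta)$ is closest to $\int\hat g\,dP_X$; the law $P_X$ is known in this model. The density of $V$ is bounded below on $[-r,r]$, and optimising \eqref{compare} gives $\|\hat g-g^*\|^2\le4M\cE_P(\hat g)$. Hence $\E(\hat\theta-\theta_k)^2=O(\eps')$ uniformly in $k$.

Now round $\hat\theta$ to the nearest multiple of $\sqrt\eps$ and output the corresponding threshold rule. Its excess risk is $O(\eps)$. With probability tending to one, it is one of two rules determined by $(n,k)$. If $y_n(P_k)$ is the disparate impact of the more probable rule, then $\cC_m$ covers it with probability at least $(1-\alpha)/2-o(1)$.

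\medskip
The third example is nonparametric. Let $\cQ$ consist of the populations in $\cP$ with $X\in[0,1]^d$ and a $2$-Lipschitz function $f$. Take $P_0$ with $X$ uniform, $f_0(x)=x_1-1/2$, $P_0(S=1\mid X=x)=x_1$, and $S$ independent of $Y$ given $X$. It is regular, and $\cN\subset\cQ$ if $M$ is large and $b$ is small.

The Lipschitz functions have a uniform $\lambda$-net with log-cardinality $O(\lambda^{-d})$. If $\tilde f$ is within $\lambda$ of $f$, then $\mathbf 1\{\tilde f>0\}$ has excess risk at most $M\lambda^2$. So \eqref{net} holds with $\eps=n^{-2/(d+3)}$, the minimax rate found in \cite[Section~4]{AT}. Among algorithms with this rate, the smallest worst-case fluctuation of the disparate impact is of order
\[
n^{-(d+2)/(2d+6)},
\]
and $\cC_m$ can be valid exactly when $m=o(n^{(d+2)/(d+3)})$. Accuracy alone, through \eqref{compare}, would bound the fluctuation only by $n^{-1/(d+3)}$.

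\section{Conclusions}

The intervals of \cite{BBGL} are valid for the classifier that was actually trained. For margin exponents in $(0,2)$, they extend to some algorithm of excess risk $O(\eps)$ exactly when $m=o(n\eps^\kappa)$. With a proportional split, the optimal length is of order $(n\eps^\kappa)^{-1/2}$.

Some restriction on $\gamma$ is necessary. The proof that (i) implies (ii) in Theorem~\ref{th:range} works for every $\gamma\ge0$, and for $\gamma>2$ it allows a proportional split. We do not settle the case $\gamma=2$. Models with uniform bounds on higher derivatives of the link do not contain $\cN$, and their exponents may differ. Finally, our algorithm issues randomised decisions, and we make no claim of computational efficiency for large $\cG$.

\section{Appendix}

We use two facts repeatedly. First, $|g-g^*|=(1-2g^*)(g-g^*)$ is affine in $g$. In particular, $\E\|\hat g-g^*\|=\|\bar g_P-g^*\|$.

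Second, each entry of the table of $g$ equals $\int wg\,dP_X$ or $\int w(1-g)\,dP_X$, where $w(x)=P(S=s,Y=y\mid X=x)$. The indexes are smooth functions of a table with positive entries. So there is a constant $L_b$ such that, for $P\in\cP$,
\begin{equation}\label{lipschitz}
\|g-g^*\|\le b/2\quad\Longrightarrow\quad|R(g,P)-R(g^*,P)|\le L_b\|g-g^*\|.
\end{equation}

\subsection*{Proof of Theorem~\ref{th:lower}}

Fix a $C^\infty$ function $\psi:\R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-4,4]$, and satisfies $|\psi'|\le1/2$. For $k\in\cK$ and $0<a\le r/6$, consider the path
\[
k_t=k+t\,\psi\Big(\frac{\cdot-\theta_k}{a}\Big),\qquad Q_t=P_{k_t},\qquad |t|\le t_0 .
\]
Here $t_0\in(0,a/2]$ is any number for which the path stays in $\cK$. Every small enough $t_0$ qualifies, and $t_0=a/2$ qualifies when $k=0$. Let $D_t=D(\theta_{k_t})$ be the disparate impact of the Bayes rule of $Q_t$.

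\begin{lemma}\label{lem:path}
We have $|D_{t_0}-D_{-t_0}|\ge c_0t_0$. Moreover, $\chi^2(Q_t,Q_{t'})\le J(t-t')^2$ with $J=C_1a^{2/\gamma-1}$, where $C_1$ depends only on $(P_0,\gamma,r)$.
\end{lemma}

\begin{proof}
Since $1/2<u_k'<3/2$, the point $u_k^{-1}(t)$ lies within $2|t|\le a$ of $\theta_k$. The bump equals $1$ there, so $\theta_{k_t}=u_k^{-1}(t)$. The two extreme thresholds are thus at least $4t_0/3$ apart, which gives the first claim.

For fixed $v$, the map $t\mapsto\omega(u_{k_t}(v))$ is absolutely continuous. Its derivative vanishes if $|v-\theta_k|>4a$, and is otherwise at most $\gamma^{-1}|u_{k_t}(v)|^{1/\gamma-1}$ in absolute value. The function $u_{k_t}$ has slope at least $1/2$ and maps $[\theta_k-4a,\theta_k+4a]$ into $[-6a,6a]$. If $B$ bounds the density of $V$ on $[-r,r]$, then
\[
\int(\partial_tf_{k_t})^2\,dP_X\le\frac{2B}{\gamma^2}\int_{-6a}^{6a}|u|^{2/\gamma-2}\,du=Ca^{2/\gamma-1}.
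\]
The integral is finite because $\gamma<2$. Minkowski's integral inequality gives $\int(f_{k_t}-f_{k_{t'}})^2dP_X\le Ca^{2/\gamma-1}(t-t')^2$. Finally, with $p=Q_{t'}(Y=1\mid X,S)$,
\[
\chi^2(Q_t,Q_{t'})=\E\Big[\frac{(f_{k_t}-f_{k_{t'}})^2(X)}{4p(1-p)};\ |V|\le r\Big],
\]
and $p(1-p)$ is bounded below on this event.
\end{proof}

Put $\eta=(NJ)^{-1/2}$. If $|t-t'|\le\zeta\eta$ with $\zeta\le1$, the $\chi^2$ divergence between the laws of $N$ observations is at most $e^{\zeta^2}-1$. By the Cauchy--Schwarz inequality, every event $E$ determined by these observations and independent randomisation satisfies
\begin{equation}\label{close}
|Q_t(E)-Q_{t'}(E)|\le\zeta,\qquad Q_t(E)^2\le e\,Q_{t'}(E).
\end{equation}

Write $\Psi_n(k)=DI(\bar g_{P_k},P_k)$. This function is continuous on $\cK$. Indeed, its numerator and denominator are expectations of bounded statistics, and $P_k$ is continuous in total variation. The laws $P_k$ are mutually absolutely continuous, so the denominator vanishes either for every $k$ or for none.

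\begin{lemma}\label{lem:interval}
Suppose $\eta\le t_0$ and $|\Psi_n(k_t)-D_t|\le c_0t_0/4$ for $t=\pm t_0$. For every interval $\cC$ computed from $N$ observations, there are $t,t'\in[-t_0,t_0]$ with
\[
Q_t\big(\Psi_n(k_t)\in\cC\big)^2\le e\,\E_{Q_{t'}}\min\Big\{1,\frac{6|\cC|}{c_0\eta}\Big\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:path}, the values of $\Psi_n(k_t)$ at $\pm t_0$ differ by at least $c_0t_0/2$. Cut $[-t_0,t_0]$ into at most $3t_0/\eta$ closed intervals of length at most $\eta$. On one of them, the range of $\Psi_n(k_t)$ is an interval $H$ of length at least $c_0\eta/6$. Fix $t'$ in that piece. By Fubini's theorem,
\[
\frac1{|H|}\int_HQ_{t'}(y\in\cC)\,dy=\E_{Q_{t'}}\frac{|\cC\cap H|}{|H|}\le\E_{Q_{t'}}\min\Big\{1,\frac{|\cC|}{|H|}\Big\}.
\]
Choose $y\in H$ at which the integrand is at most its average. Then $y=\Psi_n(k_t)$ for some $t$ in the same piece, and \eqref{close} with $\zeta=1$ concludes.
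\end{proof}

We now prove the theorem. Let $\lambda=\eps^{1/(1+\gamma)}$. By \eqref{compare}, we have $\E\|\hat g-g^*\|\le(M+1)\lambda^\gamma$ throughout $\cN$. Use the path with $k=0$, $t_0=K\lambda^\gamma$ and $a=2t_0$. Then
\[
J=C_1(2K)^{2/\gamma-1}\eps^\kappa,\qquad nJt_0^2=C_1K^2(2K)^{2/\gamma-1}\,n\lambda^{2+\gamma},
\]
and $n\lambda^{2+\gamma}\ge1$ by hypothesis. Choose the constant $K$ so large that $C_1K^2(2K)^{2/\gamma-1}\ge1$ and $2L_b(M+1)\le c_0K/4$. Then choose $\eps_0$ so small that $a\le r/6$ and $2(M+1)\lambda^\gamma\le b/2$.

For $N\ge n$ we now have $\eta\le t_0$, and $\eta$ is a constant multiple of $\delta_N$. By \eqref{lipschitz} and Markov's inequality, for every $t$,
\begin{equation}\label{track}
|\Psi_n(k_t)-D_t|\le\frac{c_0t_0}4,\qquad Q_t\Big(|DI(\hat g,Q_t)-D_t|\le\frac{c_0t_0}4\Big)\ge\frac12 .
\end{equation}
Part (b) follows from Lemma~\ref{lem:interval}.

For (a), take $N=n$. The law of $(X,S)$ is the same throughout $\cN$, so $T=DI(\hat g,Q_t)$ is a statistic that does not involve $t$. Put $w_0=c_0\zeta\eta/20$. Suppose that for every $t$ there is $y_t$ with
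\[
Q_t(|T-y_t|\le w_0)>\tfrac12+\zeta .
\]
If $|t-t'|\le\zeta\eta$, then by \eqref{close} the windows around $y_t$ and $y_{t'}$ both have $Q_t$-probability above $1/2$. They intersect, so $|y_t-y_{t'}|\le2w_0$. Crossing the path in at most $3t_0/(\zeta\eta)$ steps gives $|y_{t_0}-y_{-t_0}|\le0.3\,c_0t_0$.

On the other hand, \eqref{track} forces $|y_t-D_t|\le w_0+c_0t_0/4\le0.275\,c_0t_0$. With Lemma~\ref{lem:path}, this gives $|y_{t_0}-y_{-t_0}|\ge0.45\,c_0t_0$. The contradiction proves (a). \qed

\subsection*{Proof of Theorem~\ref{th:upper}}

\emph{Preliminaries.} We have $h(0)=h(1)=0$ and
\[
h'(q)=\log\frac{q+\tau}{1-q+\tau},\qquad h''(q)=\frac1{q+\tau}+\frac1{1-q+\tau}.
\]
For $q\in[0,1]$, $j\in\{0,1\}$ and $x\ge0$, it follows that
\begin{equation}\label{hfacts}
\lambda|h'(q)|\le2,\qquad \frac1{h''(q)}\le\min\{1,|q-j|+\tau\},\qquad -h(q)\le x|q-j|+e^{-x}.
\end{equation}
To see the last inequality, let $h_0$ be the binary entropy. The function $h_0+h$ is concave and vanishes at $0$ and $1$, so $-h(q)\le h_0(q)=h_0(|q-j|)$. Moreover, $\max_p\{h_0(p)-xp\}=\log(1+e^{-x})$.

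The weights satisfy $0\le W_i\le3$, $\E W_i=1$ and $\E W_i^2=9/5$. Put $n_2=|I_2|\ge n/3$ and $\Delta_i=|q_i-g^*(X_i)|$. Let $\E_i$ denote integration over $(X_i,S_i,Y_i,U_i)$ alone. For $|w|\le1$ and $i\in I_2$, set
\[
e_i=W_i\,w(X_i)\,\big(q_i-g^*(X_i)\big).
\]
The fit ignores the labels in $I_2$, so \eqref{output} gives the exact identity
\begin{equation}\label{transfer}
\sum_{i\in I_2}\E_i\,e_i=n_2\int w\,(\hat g-g^*)\,dP_X .
\end{equation}
Taking $w=1-2g^*$ and then $w=-f$, we obtain
\begin{equation}\label{means}
\sum_{i\in I_2}\E[W_i\Delta_i]=n_2\,\E\|\hat g-g^*\|,\qquad
\sum_{i\in I_2}\E\big[W_i|f(X_i)|\Delta_i\big]=n_2\,\E\,\cE_P(\hat g).
\end{equation}

\emph{Step 1: the risk bound.} Define two affine functions of a classifier $g$:
\[
\Lambda(g)=\sum_{i\in I_1}W_i\ell_i\,(g-g^*)(X_i),\qquad
\Gamma(g)=\sum_{i=1}^nW_i\,|f(X_i)|\,|g-g^*|(X_i).
\]
For fixed $g$, their expectations are $|I_1|\cE_P(g)$ and $n\cE_P(g)$. Let $g^\circ$ minimise $\cE_P$ over $\cG$. Compare $F(\hat\rho)$ with the value of $F$ at the point mass on $g^\circ$, and use \eqref{hfacts} with $x=|f(X_i)|/(8\lambda)$. This gives
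\[
\Lambda(g_{\hat\rho})-\tfrac18\Gamma(g_{\hat\rho})\le\Lambda(g^\circ)+\log|\cG|+\lambda\sum_{i=1}^nW_i\,e^{-|f(X_i)|/(8\lambda)}.
\]
The function $\Xi=\Gamma/4-\Lambda$ is affine, so $\Xi(g_{\hat\rho})\le\max_\cG\Xi$. Adding the two inequalities,
\begin{equation}\label{basic}
\tfrac18\Gamma(g_{\hat\rho})\le\max_{\cG}\Xi+\Lambda(g^\circ)+\log|\cG|+\lambda\sum_{i=1}^nW_i\,e^{-|f(X_i)|/(8\lambda)}.
\end{equation}

For fixed $g$, the variable $\Xi(g)$ has mean at most $-n\cE_P(g)/4$. It is a sum of $n$ independent terms, each bounded by $15/4$ in absolute value and with second moment at most $3\|g-g^*\|$. Take $t=\lambda/12$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then \eqref{compare},
\[
\log\E\,e^{t\Xi(g)}\le-\frac{tn}4\,\cE_P(g)+3t^2n\Big(M\lambda^\gamma+\frac{\cE_P(g)}\lambda\Big)=3t^2nM\lambda^\gamma .
\]
Therefore $\E\max_\cG\Xi\le12\log|\cG|/\lambda+nM\lambda^{1+\gamma}/4$. Also, by \eqref{margin},
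\[
\E\,e^{-|f(X)|/(8\lambda)}=\int_0^\infty e^{-x}P\big(|f(X)|\le8\lambda x\big)\,dx\le C_{\gamma,M}\lambda^\gamma .
\]
By \eqref{means}, $\E\,\Gamma(g_{\hat\rho})\ge n_2\,\E\,\cE_P(\hat g)$. Taking expectations in \eqref{basic} proves \eqref{risk}.

\medskip
\emph{Step 2: sensitivity to the weights.} We may assume $|\cG|\ge2$, since otherwise $\hat g$ is not random. Write $\partial_j=\partial/\partial W_j$. We claim that for all reals $c_1,\dots,c_n$,
\begin{equation}\label{sensitivity}
\sum_{j=1}^nW_j\Big(\sum_{i=1}^nW_ic_i\,\partial_jq_i\Big)^2\le\frac9{\lambda^2}\sum_{i=1}^nW_ic_i^2(\Delta_i+\tau).
\end{equation}

The last term of \eqref{objective} forces $\hat\rho$ into the interior of the simplex. Let $\phi_i$ be the orthogonal projection of $(g(X_i))_{g\in\cG}$ on the tangent space of the simplex. Let $A$ be the Hessian of $F$ at $\hat\rho$ on that space. It is positive definite, and
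\[
A\succeq\lambda\sum_iW_i\,h''(q_i)\,\phi_i\phi_i^\top .
\]
By the implicit function theorem, $\hat\rho$ is smooth in $W\in[0,3]^n$. Differentiating the first-order condition gives
\[
\partial_jq_i=-\tilde\ell_j\,\phi_i^\top A^{-1}\phi_j,\qquad\text{where }\tilde\ell_j=\ell_j+\lambda h'(q_j)\text{ and }|\tilde\ell_j|\le3 .
\]
Put $v=A^{-1}\sum_iW_ic_i\phi_i$ and $v_j=\phi_j^\top v$. The inner sum in \eqref{sensitivity} equals $-\tilde\ell_jv_j$. Since $h''\ge1$, the left side of \eqref{sensitivity} is at most $9\Theta$, where $\Theta=\sum_jW_jh''(q_j)v_j^2$. Moreover,
\[
\lambda\Theta\le v^\top Av=\sum_iW_ic_iv_i\le\Theta^{1/2}\Big(\sum_i\frac{W_ic_i^2}{h''(q_i)}\Big)^{1/2}.
\]
By \eqref{hfacts}, $1/h''(q_i)\le\Delta_i+\tau$, and \eqref{sensitivity} follows.

\medskip
\emph{Step 3: from weights to observations.} Write $\nabla_j\Phi=\Phi-\E_j\Phi$. For $I\subset I_2$, let $e_I=\sum_{i\in I}e_i$. When $U_j=0$, the variable $e_I$ does not depend on the $j$th observation. The conditional mean $\E_je_I$ is the best approximation of $e_I$ in mean square by a function of the other observations and weights. Hence
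\[
\E(\nabla_je_I)^2\le\E\big(e_I-e_I|_{U_j=0}\big)^2\le\E\Big(\frac{\partial e_I}{\partial U_j}\Big)^2=12\,\E\big[W_j(\partial_je_I)^2\big].
\]
The second inequality is Cauchy--Schwarz in $U_j\in[0,1]$. The equality uses $(dW_j/dU_j)^2=12W_j$. Now
\[
\partial_je_I=\mathbf 1\{j\in I\}\,w(X_j)\big(q_j-g^*(X_j)\big)+\sum_{i\in I}W_i\,w(X_i)\,\partial_jq_i .
\]
Apply \eqref{sensitivity} with $c_i=w(X_i)\mathbf 1\{i\in I\}$. Using $(x+y)^2\le2x^2+2y^2$, $\Delta_j^2\le\Delta_j$ and $\lambda\le1$, we get
\begin{equation}\label{influence}
\sum_{j=1}^n\E(\nabla_je_I)^2\le\frac{240}{\lambda^2}\sum_{i\in I}\E\big[W_i(\Delta_i+\tau)\big].
\end{equation}

\medskip
\emph{Step 4: from the sample to the population.} By \eqref{transfer},
\[
n_2\int w\,(\hat g-g^*)\,dP_X=e_{I_2}-\sum_{i\in I_2}\nabla_ie_i .
\]
Put $\Omega=240\lambda^{-2}n_2(\E\|\hat g-g^*\|+\tau)$. The Efron--Stein inequality states that $\operatorname{Var}\Phi\le\sum_j\E(\nabla_j\Phi)^2$ for any square-integrable function $\Phi$ of independent variables. With \eqref{influence} and \eqref{means}, it gives $\operatorname{Var}(e_{I_2})\le\Omega$.

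The operators $\nabla_j$ are commuting orthogonal projections in $L^2$. Thus $\E[\nabla_ie_i\,\nabla_je_j]=\E[\nabla_je_i\,\nabla_ie_j]$, and
\[
\E\Big(\sum_{i\in I_2}\nabla_ie_i\Big)^2=\sum_{i,j\in I_2}\E[\nabla_je_i\,\nabla_ie_j]\le\sum_{i,j\in I_2}\E(\nabla_je_i)^2\le\Omega .
\]
The last inequality is \eqref{influence} for the singletons $I=\{i\}$, summed over $i\in I_2$. The variance in \eqref{variance} is therefore at most $4\Omega/n_2^2$. Since $n_2\ge n/3$, this proves \eqref{variance}.

\medskip
\emph{Step 5: the indexes.} Under \eqref{net}, the bound \eqref{risk} is at most $C\eps$. By \eqref{compare}, $\E\|\hat g-g^*\|\le C\lambda^\gamma$. Since $\tau\le C_\gamma\lambda^\gamma$, \eqref{variance} shows that each entry of the table of $\hat g$ has variance at most $C\lambda^{\gamma-2}/n=C\delta_n^2$.

The mean of this table is the table of $\bar g_P$, whose entries are at least $b/2$ when $\eps$ is small. Let $Z$ be the largest absolute difference between corresponding entries of the two tables. If $Z\le b/4$, then $|R(\hat g,P)-R(\bar g_P,P)|\le C_bZ$. Otherwise $1\le(4Z/b)^2$. In both cases the truncated square in \eqref{both} is at most $CZ^2$, and $\E Z^2\le C\delta_n^2$. \qed

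\subsection*{Proof of Theorem~\ref{th:range}}

Given $\hat g$, the test counts are multinomial. On the compact set of tables with entries at least $b/2$, each index is smooth, and its delta-method standard deviation $\sigma$ is bounded away from $0$ and $\infty$. The multinomial central limit theorem, the delta method and the convergence $\hat\sigma/\sigma\to1$ hold uniformly on this set.

For an accurate sequence, $\|\hat g-g^*\|\le b/2$ with probability tending to one, uniformly on $\cQ$. So $|\cC_m|\le C/\sqrt m$ with probability tending to one, and, uniformly in $P\in\cQ$ and $y\in\R$,
\begin{equation}\label{coverage}
P(y\in\cC_m)=\E_P\Big[\pi\Big(\frac{\sqrt m\,|R(\hat g,P)-y|}{\sigma}\Big);\ \|\hat g-g^*\|\le\frac b2\Big]+o(1).
\end{equation}
Here $\pi(x)$ is the probability that an $N(x,1)$ variable lies in $[-z_{1-\alpha/2},z_{1-\alpha/2}]$. It decreases strictly on $[0,\infty)$, from $1-\alpha$ to $0$.

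Condition (i) says that $\sqrt m\,\delta_n\to0$. For the algorithm \eqref{output}, the bound \eqref{both} then gives $\sqrt m\,|R(\hat g,P)-R(\bar g_P,P)|\to0$ in probability, uniformly on $\cQ$. By \eqref{coverage}, (ii) holds. Clearly (ii) implies (iii).

Suppose (i) fails, so that $\sqrt m\,\delta_n$ is bounded below along a subsequence. Take any accurate sequence. Apply Theorem~\ref{th:lower}(a) with $\zeta=1/4$ and with a constant multiple of $\eps$. At the resulting populations, whatever the targets, \eqref{coverage} bounds the coverage along the subsequence by
\[
\tfrac34\pi(0)+\tfrac14\pi(c')+o(1)
\]
for some $c'>0$. Hence (iii) fails.

Finally, suppose $\sqrt m\,\delta_n\to\infty$. The same argument bounds the worst-case coverage by $(\tfrac12+\zeta)(1-\alpha)+o(1)$ for every $\zeta\in(0,1/2)$, which gives the bound $(1-\alpha)/2$. The interval $\cC_m$ is computed from $N=n+m$ observations, and
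\[
(m\delta_N^2)^{-1}=n\eps^\kappa/m+\eps^\kappa\to0 .
\]
Thus $|\cC_m|/\delta_N\to0$ in probability, uniformly on $\cN$. By Theorem~\ref{th:lower}(b), the worst-case coverage of $DI(\bar g_P,P)$ tends to $0$. \qed

\subsection*{Proof of Theorem~\ref{th:fixed}}

Let $N=n+m$, so that $N=O(m)$. Replace the interval, widened or not, by its intersection $\cC_n'$ with $[T_m\pm K/(2\sqrt N)]$, where $K$ is a large constant. At each $P\in\cN$, consistency and the length bound in the previous proof show that this changes the interval with probability tending to $0$. It suffices to treat $\cC_n'$, which is closed and has length at most $K/\sqrt N$.

For $j\ge1$, put
\[
O_j=\big\{k\in\cK:\ P_k\big(\Psi_n(k)\in\cC_n'\big)<1/j\ \text{ for some }n\ge j\big\}.
\]
The function $\Psi_n$ is continuous, $P_k$ is continuous in total variation, and $\cC_n'$ is closed. By Fatou's lemma, the coverage is upper semicontinuous in $k$. Hence $O_j$ is open.

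To see that $O_j$ is dense, fix $k\in\cK$ and a neighbourhood of it, and consider the path through $k$ in Lemma~\ref{lem:path}. Since $\gamma<2$, we can choose $a$ so small that $6eK\sqrt J/c_0<1/j^2$. Then choose $t_0$ so small that the path stays in the neighbourhood. For large $n$ we have $\eta=(NJ)^{-1/2}\le t_0$. Consistency at the two populations $Q_{\pm t_0}$, with \eqref{compare} and \eqref{lipschitz}, gives the other hypothesis of Lemma~\ref{lem:interval}. That lemma provides a $t$ at which the squared coverage is at most $6eK\sqrt J/c_0$. So $k_t\in O_j$.

The set $\cK$ is open in the Fr\'echet space of smooth functions that vanish outside $[-r,r]$. By Baire's theorem, $\bigcap_jO_j$ is a dense $G_\delta$ subset of $\cK$. Every element of it has the stated property. \qed

\end{document}
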